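\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{hypothesis}{Noisy XOR Hypothesis}

\def\BB{\mathbb B}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\EE{\mathbb E}
\def\one{\mathbf 1}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Approximate Minimization of Pseudo-Boolean Functions\\ with Hidden Quadratizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quadratization with $k$ positive quadratic terms reduces the minimization of a pseudo-Boolean function to $2^k$ minimum cut problems. We study what follows from the mere existence of such a quadratization, with no limit on its number of new variables. For every fixed degree and $\eps>0$, we minimize such a function of $n$ variables to within $\eps$ times its range in time $n^{O(2^{18k})}$. Assuming subexponential hardness of noisy XOR, we show that a doubly exponential dependence on $k$ is necessary in all sufficiently large fixed degrees. For polylogarithmic degree and $k=\lceil\log_2 n\rceil$ we exclude quasi-polynomial time, unless NP has randomized quasi-polynomial algorithms.
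\end{abstract}

\section{Introduction}

A standard way to minimize a polynomial in binary variables is to write it as the minimum, over some new binary variables, of a quadratic polynomial. Such a polynomial is called a quadratization. If none of its quadratic terms is positive, it is minimized by one minimum cut computation \cite{Ham65}. If $k$ of them are positive, $2^k$ computations suffice.

Boros and Gruber \cite{BG14} compare quadratizations by this number of positive terms, and show that it can always be made smaller than the number $n$ of original variables. They regard it only as a rough indicator of difficulty. They also ask whether exponentially many new variables can give quadratizations that are easier to minimize.

A quadratization of exponential size cannot be written down efficiently, so an algorithm can benefit only from knowing that it exists. For $k=0$ this knowledge is enough: the function is then submodular, and it is minimized in polynomial time without reference to the quadratization \cite{GLS81}. For $k=1$ this argument fails. A function with a quadratization having one positive term can be constant except at a single point, and then exponentially many evaluations are needed even to approximate its minimum.

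\bigskip

This paper determines how the cost of approximate minimization grows with $k$ for polynomials of large fixed degree, with the error measured against the range $\max f-\min f$. Theorem~\ref{t-alg} gives a deterministic polynomial time approximation scheme for every fixed $k$ and every fixed degree. The exponent of its running time is $O(2^{18k})$. Theorem~\ref{t-xor} shows that this exponent must be $2^{\Omega(k)}$ once the degree is a large enough constant, if noisy XOR is subexponentially hard. Under this assumption, a known quadratization costs one exponential in $k$, and an unknown one costs two. Theorem~\ref{t-np} gives a lower bound from a worst-case assumption, in polylogarithmic degree.

The lower bounds use very many new variables to give computationally hard polynomials quadratizations with only $\lceil\log_2 n\rceil$ positive terms.

\section{Basic Model and Literature Review}

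Let $\BB=\{0,1\}$, $V=\{1,\dots,n\}$ and $\overline x_i=1-x_i$. We identify a set $X\subseteq V$ with its characteristic vector $\one_X$, and a function $f:\BB^n\to\RR$ with its multilinear polynomial, which we also evaluate at real points. As an input, $f$ is given by its nonzero coefficients, which are rational. We write $y(X)=\sum_{i\in X}y_i$, $|x|=\sum_i x_i$, $\dist$ for the Hamming distance, and $\circ$ for the coordinatewise product.

A \emph{quadratization} of $f$ is a quadratic function $g$ with
\[
f(x)=\min_{w\in\BB^m}g(x,w)\qquad\text{for all }x\in\BB^n .
\]
It is \emph{submodular} if it has no positive quadratic term. Let $\pi(f)$ be the least number of positive quadratic terms in a quadratization of $f$, with $m$ unrestricted. We call $x$ an \emph{$\eps$-minimizer} of $f$ if
\[
f(x)\le \min f+\eps\,(\max f-\min f).
\]
Our problem is to find an $\eps$-minimizer, given only $f$ and an integer $k\ge\pi(f)$. The algorithm uses just one consequence of this promise.

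\begin{lemma}\label{l-pair}
Let $\pi(f)\le k$ and $K=2^k$. Among any $K+1$ subsets of $V$ there are two, $X$ and $Y$, with
\begin{equation}\label{e-sub}
f(X\cap Y)+f(X\cup Y)\le f(X)+f(Y).
\end{equation}
\end{lemma}

\begin{proof}
Take a quadratization $g$ with at most $k$ positive terms, and mark one variable in each of them. Extend each of the given sets by an optimal $w$. Two of the extended vectors agree on the marked variables. With these variables fixed, $g$ is submodular. Applying the submodular inequality to the two vectors gives \eqref{e-sub}.
\end{proof}

The conclusion of Lemma~\ref{l-pair} is preserved when variables of $f$ are fixed.

\subsection{Literature Review}

Much of the work following \cite{BG14} concerns the number of new variables \cite{ABCG17,BCR20}. Some quartic submodular functions have no submodular quadratization \cite{ZCJ09}. The general linear program for finding one has doubly exponential size \cite{RRLT11}. Our algorithm never constructs a quadratization.

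Functions satisfying the conclusion of Lemma~\ref{l-pair} are known as $1/(K+1)$-submodular. B\'erczi and Frank \cite{BF08} showed that minimizing them takes exponentially many evaluations already for $K=2$. Mizutani \cite{Miz24} determined how many pairs among any $q$ sets must satisfy \eqref{e-sub} for polynomially many evaluations to suffice. Our class lies on the intractable side of his dichotomy, so the degree bound is essential. Wu, He and Tawarmalani \cite{WHT26} study minima of submodular functions that are given individually. El Halabi and Jegelka \cite{EJ20} analyze subgradient descent under multiplicative relaxations of submodularity.

Without a promise, finding an $\eps$-minimizer of a quadratic function is NP-hard for $\eps<1/17$, as the case of MAX-CUT shows \cite{Has01}. The scheme of Arora, Karger and Karpinski \cite{AKK99} applies to dense polynomials. We make no assumption on density or on the sizes of the coefficients. We know of no earlier approximation scheme under the promise $\pi(f)\le k$ for any $k\ge1$.

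\bigskip

Several of our tools are borrowed. The algorithm follows the subgradient approach to submodular minimization \cite{Lov83,ALS20}. Its analysis uses the dyadic decomposition of Rademacher and Menshov, and the block sensitivity argument of Nisan and Szegedy \cite{NS94}. Lemma~\ref{l-select} combines the term splitting and the unary negaforms of \cite{BG14}. Lemma~\ref{l-absorb} adapts Potechin's amortized branching programs \cite{Pot17} to cuts, restricting the states to low-degree polynomials as Robere and Zuiddam do \cite{RZ21}. The encoding in Theorem~\ref{t-np} is a standard algebraic proof system \cite{BFL91,BS08}.

\section{Deletion of Influential Variables}

Submodular minimization rests on linear minorants that are tight along a chain of sets. We show that our functions have approximate minorants of this kind after a bounded number of variables are deleted, that is, set to zero. The deleted set depends on the chain and on the unknown minimizer, so the algorithm cannot know it. We therefore arrange that neither the minorant nor the optimal value is sensitive to such deletions.

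In this section $C$ denotes a constant that depends only on the degree bound $d$, and that may change from line to line. We use two standard facts.

\begin{itemize}
\item[(A)] Let $G$ be a polynomial map of degree at most $d$ into a normed space, with $\|G\|\le1$ on $[0,1]^n$. Then $\|D^rG(q)[v_1,\dots,v_r]\|\le C$ for all $r\ge0$, $q\in[-1,2]^n$ and $v_1,\dots,v_r\in[-1,1]^n$. Indeed, interpolation on lines through the center bounds $G$ on any fixed dilate of the cube. For $r\le d$, the derivative is a fixed linear combination of the values at the points $q+\sum_l j_lv_l$ with $j_l\in\{0,\dots,d\}$.
\item[(B)] A real polynomial $a$ of degree at most $d$ in independent uniform signs satisfies $(\EE a^2)^{1/2}\le C\,\EE|a|$. This follows from Bonami's inequality \cite[Chapter 9]{OD14}.
\end{itemize}

The first lemma limits the number of consecutive deletions that can have a noticeable effect.

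\begin{lemma}\label{l-var}
Let $G:\RR^n\to\RR^N$ be a polynomial map of degree at most $d$ with $\|G\|_1\le M$ on $[0,1]^n$. If $U_0\supseteq\dots\supseteq U_m$ and $\|G(U_j)-G(U_{j-1})\|_1\ge\delta>0$ for all $j$, then $m\le(CM/\delta)^3$.
\end{lemma}

\begin{proof}
Assume $M=1$. The vectors $v_j=\one_{U_j}-\one_{U_{j-1}}$ have disjoint supports. Put $v_J=\sum_{j\in J}v_j$ and $u_j=v_1+\dots+v_j$. Write $G(\one_{U_0}+u)=\sum_rA_r(u,\dots,u)$, where $A_r$ is symmetric and $r$-linear. Fix $r\ge1$ and a coordinate $a$ of $A_r$.

The difference $a(u_j,\dots,u_j)-a(u_{j-1},\dots,u_{j-1})$ telescopes into $r$ terms. Each has first argument $v_j$, and its other arguments are $u_j$ or $u_{j-1}$. Each of the latter is a sum of vectors $v_J$ over dyadic intervals $J\subseteq\{1,\dots,m\}$ of distinct lengths. Expand, and group the resulting terms $a(v_j,v_{J_2},\dots,v_{J_r})$ by their place in the telescoping sum and by the lengths of $J_2,\dots,J_r$. There are at most $C(\log 2m)^d$ groups, and each has at most one term for every $j$.

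Fix a group. Let $\xi_1=\sum_j\pm v_j$. For $l\ge2$ let $\xi_l=\sum_J\pm v_J$, summed over the dyadic intervals of the length prescribed for $J_l$. All signs are independent and uniform. By the Cauchy--Schwarz inequality, orthogonality and (B), the absolute values of the terms in the group add up to at most
\[
\sqrt m\,\bigl(\EE\,a(\xi_1,\dots,\xi_r)^2\bigr)^{1/2}\le C\sqrt m\;\EE\,|a(\xi_1,\dots,\xi_r)| .
\]
Since $\xi_l\in[-1,1]^n$, fact (A) bounds the sum of the right hand sides over all coordinates $a$ by $C\sqrt m$. Summing over the groups and over $r$ gives $m\delta\le C\sqrt m(\log2m)^d\le Cm^{2/3}$.
\end{proof}

Until Theorem~\ref{t-alg} we assume that $f$ has degree at most $d$, satisfies the conclusion of Lemma~\ref{l-pair}, and has $f(\emptyset)=0$ and $|f|\le1$ on $\BB^n$. By multilinearity, $|f|\le1$ on $[0,1]^n$ as well. Define the \emph{influence} of variable $i$ at $q\in[0,1]^n$ by
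\[
I_i(q)=\EE\,|\partial_if(q+\xi)|,\qquad \xi\text{ uniform in }\{-1,1\}^n .
\]
Writing $\partial_T=\prod_{i\in T}\partial_i$, we obtain from (A) and (B), respectively,
\begin{equation}\label{e-inf}
\sum_iI_i(q)\le C,\qquad \sum_{T\ni i}\bigl(\partial_Tf(q)\bigr)^2\le C\,I_i(q)^2 .
\end{equation}
The next lemma says that $f$ is nearly submodular in the variables of small influence.

\begin{lemma}\label{l-light}
Let $Z,P,Q\subseteq V$ be disjoint, and put $q(s,t)=\one_Z+s\one_Q+t\one_P$ and $\varphi(s,t)=f(q(s,t))$. If $I_i(q(s,t))\le\theta$ for all $i\in P\cup Q$ and $s,t\in[0,1]$, where $\theta>0$, then
\[
\partial_s\partial_t\varphi\le CK\theta^{1/6}\qquad\text{on }[0,1]^2 .
\]
\end{lemma}

\begin{proof}
Put $\delta=\theta^{1/6}$. If $K\delta>1$, the claim follows from (A). Otherwise, fix a point of the square. Choose inside the square a grid $s_u=s_0+u\delta$, $t_v=t_0+v\delta$, $0\le u,v\le K$, whose convex hull contains this point. With independent uniform $\rho_i\in[0,1]$, let
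\[
X_{u,v}=Z\cup\{i\in Q:\rho_i<s_u\}\cup\{i\in P:\rho_i<t_v\}.
\]
The mean of $f(X_{u,v})$ is $\varphi(s_u,t_v)$. Expand $f$ around $q=q(s_u,t_v)$. The terms of this expansion are orthogonal, so by \eqref{e-inf} the variance is at most
\[
\sum_{\emptyset\ne T\subseteq P\cup Q}\bigl(\partial_Tf(q)\bigr)^2\le C\sum_{i\in P\cup Q}I_i(q)^2\le C\theta .
\]
Hence for some outcome all $(K+1)^2$ values $f(X_{u,v})$ are within $CK\delta^3$ of their means.

Two of the $K+1$ sets $X_{u,K-u}$ satisfy \eqref{e-sub}, say those with indices $u<v$. Their intersection is $X_{u,K-v}$ and their union is $X_{v,K-u}$. Thus the integral of $\partial_s\partial_t\varphi$ over $[s_u,s_v]\times[t_{K-v},t_{K-u}]$ is at most $CK\delta^3$. This rectangle has area at least $\delta^2$, so $\partial_s\partial_t\varphi\le CK\delta$ at one of its points. That point is within $K\delta$ of the fixed one in each coordinate, and the third derivatives of $\varphi$ are bounded by (A).
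\end{proof}

We now define the minorants. Let $0<\eps\le1$ and $b=\lceil7/\eps\rceil$. Let $B_1,\dots,B_b$ be an ordered partition of $V$, with empty parts allowed, and put $D_l=B_1\cup\dots\cup B_l$. For $t\in[0,b]$, $\lambda\in\RR^n$ and $i\in B_l$ define
\[
\gamma(t)_i=\min\{1,\max\{0,t-l+1\}\},\qquad
Y(\lambda)_i=\lambda_i\int_{l-1}^{l}\partial_if(\lambda\circ\gamma(t))\,dt .
\]
The path $\gamma$ raises the parts from $0$ to $1$, one after another. The map $Y$ is polynomial of degree at most $d$, and $\|Y\|_1\le Cb$ on $[0,1]^n$ by (A). For a set $U$ of undeleted variables we write $y^U=Y(\one_U)$. Integration along the path gives
\begin{equation}\label{e-tight}
y^U(D_l)=f(U\cap D_l)\qquad(1\le l\le b).
\end{equation}

\begin{lemma}\label{l-minor}
There is an integer $L\le CK^{18}\eps^{-60}$, depending only on $d$, $K$ and $\eps$, with the following property. For all $U,X\subseteq V$ there is a set $W\subseteq U$ with $|U\setminus W|\le L$ and
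\[
y^W(X)\le f(X\cap W)+\eps .
\]
\end{lemma}

\begin{proof}
Choose $\theta=(\eps/(CKb^2))^6$ so that the bound in Lemma~\ref{l-light} is at most $\eps/b^2$. For $s,t\in[0,b]$, let $\sigma(s,t)_i$ equal $\gamma(t)_i$ if $i\in X$, and $\gamma(s)_i$ otherwise. On the cell $[l-1,l]\times[l'-1,l']$ the \emph{moving} variables are those of $B_l\setminus X$ and $B_{l'}\cap X$. All other coordinates of $\sigma$ are constant on the cell, and equal $0$ or $1$.

Start with $W=U$. As long as some $i\in W$ is moving in a cell and has $I_i(\one_W\circ\sigma(s,t))>\theta$ at a point of that cell, delete $i$ from $W$.

To count the deletions, let $\Gamma$ be the set of points $\sigma(s,t)$ for which the fractional parts of $s$ and $t$ lie in $\{\frac1{d+2},\dots,\frac{d+1}{d+2}\}$. On a cell, $\partial_if(\one_W\circ\sigma(s,t)+\xi)$ is a polynomial of degree at most $d$ in $s$ and $t$. By interpolation, when $i$ is deleted there is a point $q\in\Gamma$ from the same cell with $I_i(\one_W\circ q)\ge\theta/C$. As $i$ is moving there, $q_i\ge1/(d+2)$. The polynomial map
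\[
G(\lambda)=\bigl(2^{-n}f(\lambda\circ q+\xi)\bigr)_{q\in\Gamma,\ \xi\in\{-1,1\}^n}
\]
has $\|G\|_1\le Cb^2$ on $[0,1]^n$. Deleting $i$ changes $G(W)$ by at least $q_iI_i(\one_W\circ q)\ge\theta/C$ in this norm. By Lemma~\ref{l-var} there are at most $(Cb^2/\theta)^3\le CK^{18}\eps^{-60}$ deletions.

For the final $W$ put $\varphi(s,t)=f(\one_W\circ\sigma(s,t))$, and let $\varphi_2$ be its derivative in the second argument. Lemma~\ref{l-light} gives $\partial_s\varphi_2\le\eps/b^2$ in every cell. For nonintegral $t$ the function $\varphi_2(s,t)$ is continuous in $s$. Therefore
\[
y^W(X)=\int_0^b\varphi_2(t,t)\,dt\le\int_0^b\varphi_2(0,t)\,dt+\eps=f(X\cap W)+\eps. \qedhere
\]
\end{proof}

The vector $y^W$ depends on $X$. The next lemma removes this dependence.

\begin{lemma}\label{l-stable}
There is an integer $L'\le CK^{18}\eps^{-66}$, depending only on $d$, $K$ and $\eps$, with the following property. Given the partition, we can find with $n^{O(L')}$ arithmetic operations a set $U$ such that $\|y^U\|_1\le7$ and
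\begin{equation}\label{e-valid}
y^U(X)\le\max_{|E|\le L'}f(X\setminus E)+2\eps\qquad\text{for all }X\subseteq V .
\end{equation}
\end{lemma}

\begin{proof}
Start with $U=V$. As long as there is a set $W\subseteq U$ with $|U\setminus W|\le L$ and $\|y^W-y^U\|_1>\eps$, replace $U$ by $W$. By Lemma~\ref{l-var}, applied to $Y$, this happens at most $(Cb/\eps)^3$ times. Put $L'=L+L\lceil(Cb/\eps)^3\rceil$.

For the final $U$ and any $X$, the set $W$ of Lemma~\ref{l-minor} satisfies $|V\setminus W|\le L'$ and
\[
y^U(X)\le y^W(X)+\eps\le f(X\cap W)+2\eps .
\]
This proves \eqref{e-valid}. In particular, the positive entries of $y^U$ add up to at most $3$. All its entries add up to $f(U)\ge-1$, so $\|y^U\|_1\le7$.
\end{proof}

\begin{theorem}\label{t-alg}
Fix $d$. Given a function $f$ of degree at most $d$ in $n\ge2$ variables, an integer $k\ge\pi(f)$ and a rational $\eps\in(0,1]$, an $\eps$-minimizer of $f$ can be found deterministically in time
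\[
n^{O(2^{18k}\eps^{-67})}
\]
times a polynomial in the input size. The implied constant depends only on $d$.
\end{theorem}

\begin{proof}
Assume that $f$ is not constant, and let $R=\max f-\min f$. The absolute values of the nonconstant coefficients add up to a number between $R$ and $(2n)^dR$. By trying $O(\log n)$ scalings we may therefore assume $1/2<R\le1$, and we may also assume $f(\emptyset)=0$. We shall find a set of value at most $\min f+5\eps$. Replacing $\eps$ by $\eps/10$ then proves the theorem.

Let $X^*$ be a minimizer. Take a maximal family of disjoint sets $E_1,\dots,E_r\subseteq X^*$ with $|E_j|\le L'$ and $f(X^*\setminus E_j)>f(X^*)+\eps$. The function $u\mapsto f(X^*\setminus\bigcup_{u_j=1}E_j)$ on $\BB^r$ is bounded by $1$ and has degree at most $d$. All partial derivatives of its multilinear polynomial exceed $\eps$ at the origin. Hence $r\le C/\eps$ by (A), and $S=\bigcup_jE_j$ has at most $CL'/\eps$ elements.

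The algorithm tries all sets of at most this size. It stops every trial at the step bounds proved here, and returns the best set seen in any trial. Consider the trial with the correct scaling and the correct $S$. Fix the variables of $S$ at $1$, subtract a constant so that again $f(\emptyset)=0$, and keep the notation $f$, $V$, $X^*$ for the restricted problem. By maximality of the family,
\begin{equation}\label{e-target}
f(X^*\setminus E)\le f(X^*)+\eps\qquad\text{whenever }|E|\le L' .
\end{equation}

We maintain a point $p\in[0,1]^V$, initially zero. In each round, put $i$ into $B_l$ if $1-l/b<p_i\le1-(l-1)/b$, and into $B_b$ if $p_i=0$. Compute $U$ and $y=y^U$ by Lemma~\ref{l-stable}, and evaluate $f$ on the sets $U\cap D_l$. Then replace $p$ by the Euclidean projection of $p-\eps y/49$ onto $[0,1]^V$.

Suppose that all values seen in a round exceed $f(X^*)+5\eps$. In each coordinate $p$ differs from $\frac1b\sum_l\one_{D_l}$ by at most $1/b$. Thus \eqref{e-tight} gives
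\[
y\cdot p\ge\frac1b\sum_{l=1}^bf(U\cap D_l)-\frac7b\ge f(X^*)+4\eps .
\]
On the other hand, $y(X^*)\le f(X^*)+3\eps$ by \eqref{e-valid} and \eqref{e-target}. Hence $y\cdot(p-\one_{X^*})\ge\eps$. Since $\|y\|_2\le7$, the round decreases $\|p-\one_{X^*}\|_2^2$ by at least $\eps^2/49$. This can happen at most $49n/\eps^2$ times in a row, so a set of the required value is found.

All vectors $y$ and $p$ of a trial have a common denominator of polynomial length. The time bound follows from $L'/\eps\le CK^{18}\eps^{-67}$ and $K=2^k$.
\end{proof}

\noindent\textbf{Remarks and Examples}:
\begin{itemize}
\item The proof gives time $n^{O(K^{18}\eps^{-67})}$ for all $1/(K+1)$-submodular functions of fixed degree. This includes every polynomial of fixed degree that is the minimum of $K$ unknown submodular functions, whose own degrees may be arbitrary.
\item For $T\subseteq V$, the function $\min_{u,v\in\BB}\bigl(uv-v+\overline u\sum_{i\notin T}x_i+v\sum_{i\in T}\overline x_i\bigr)$ equals $-1$ at $T$ and $0$ elsewhere. It has $\pi\le1$ and degree $n$. This is the example mentioned in the introduction.
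\item Let $z\in\BB^n$ have $n/2$ ones. The quadratic function $-(\dist(x,z)/n)^2$ has $n^2/4$ positive terms, and all its influences are $O(1/n)$. Its mixed derivative across the two halves is $1/2$. Yet $\pi\le\lceil\log_2n\rceil$ by Lemma~\ref{l-select} below. So the dependence on $K$ in Lemma~\ref{l-light} cannot be made polylogarithmic. The next section builds on this example.
\end{itemize}

\section{Absorption of Noise}

A concave function of the distance from a point $z$ needs few positive terms. We show that this remains true after a small perturbation, provided that we add a small quadratic function which does not depend on $z$. The perturbation can then be used to conceal $z$.

\begin{lemma}\label{l-select}
If $f$ is the minimum of at most $2^k$ affine functions, then $\pi(f)\le k$.
\end{lemma}

\begin{proof}
Index the functions by $c\in\BB^k$, with repetitions if needed. After subtracting a common constant, write them as $-\alpha_{c0}-\sum_i(\alpha_{ci}x_i+\beta_{ci}\overline x_i)$ with all $\alpha,\beta\ge0$. Take new variables $w,w'\in\BB^k$, and put
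\[
\mu_c=\prod_{c_l=1}w_l\prod_{c_l=0}w'_l,\qquad
\nu_c=\prod_{c_l=1}\overline{w'_l}\prod_{c_l=0}\overline{w_l} .
\]
When $w'=\overline w$, both products are the indicator of $w=c$. So for large $\Lambda$, the function $f$ is the minimum over $w,w'$ of
\[
-\sum_c\Bigl(\alpha_{c0}\mu_c+\sum_i\alpha_{ci}\mu_cx_i+\sum_i\beta_{ci}\nu_c\overline x_i\Bigr)
+\Lambda\sum_{l=1}^k\bigl(w_lw'_l+\overline{w_l}\,\overline{w'_l}\bigr).
\]
The last sum has $k$ positive quadratic terms. Every other term is a nonpositive multiple of a product in which either no variable or every variable is negated. The identity $-u_1\cdots u_r=\min_{v\in\BB}v(r-1-\sum_ju_j)$ of \cite{FD05} gives a submodular quadratization in the first case. Negating all its variables, including $v$, gives one in the second case.
\end{proof}

Let $\Phi(x)=|x|(n-|x|)$.

\begin{lemma}\label{l-absorb}
Let $e:\BB^n\to\{0,\frac1M,\dots,1\}$ have degree at most $d$. Then $e+48n\Phi$ has a submodular quadratization with $O(n^2(2M)^{N+1})$ new variables, where $N=\sum_{j\le d}\binom nj$.
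\end{lemma}

\begin{proof}
Let $\Omega$ be the set of pairs $(P,r)$, where $P$ is a multilinear polynomial of degree at most $d$ in $n$ variables over $\ZZ_{2M}$, and $r\in\ZZ_{2M}$. The polynomial $Me$ is integer valued on $\BB^n$, so it has integer coefficients. A \emph{sweep} reads $x_1,\dots,x_n$ in turn, and negates the $i$th argument of $P$ when $x_i=1$. Perform three sweeps, with the following operations after them:
\[
r\leftarrow r-P(0),\qquad P\leftarrow P+Me,\qquad r\leftarrow r+P(0).
\]
If $P_0$ is the initial polynomial, the total change of $r$ is $-P_0(x)+(P_0+Me)(x)=Me(x)$. Merge each of the three operations with the step before it. We obtain $3n$ steps, and step $l$ applies a permutation $\rho_{l,\beta}$ of $\Omega$ when the variable it reads has value $\beta$. Exactly $e(x)|\Omega|/2$ of the states with $0\le r<M$ end in a state with $M\le r<2M$.

Take new variables $u_{l,\omega}$ for $0<l<3n$ and $\omega\in\Omega$. For $l\in\{0,3n\}$, let $u_{l,(P,r)}$ be the constant $1$ if $0\le r<M$, and $0$ otherwise. Take also new variables $a,a'\in\BB^n$. We use the identity
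\begin{equation}\label{e-gadget}
(u\vee t)(1-vt')=\min_{\alpha,\alpha'\in\BB}\bigl(u\overline\alpha+t\overline\alpha+\alpha\overline{\alpha'}+\alpha'\overline v+\alpha'\overline{t'}\bigr),
\end{equation}
whose right hand side has no positive quadratic term. For every step $l$, state $\omega$ and bit $\beta$, take a copy of \eqref{e-gadget} of weight $2/|\Omega|$, with $u=u_{l-1,\omega}$ and $v=u_{l,\rho_{l,\beta}(\omega)}$. If the step reads $x_i$, let $(t,t')=(a'_i,a_i)$ for $\beta=1$, and $(t,t')=(a_i,a'_i)$ for $\beta=0$. Let $F(a,a')$ be the minimum of the sum of these copies over the variables $u_{l,\omega}$.

Suppose that $(a,a')=(x,\overline x)$. The copies with $\beta\ne x_i$ equal $1$. The others equal $u\overline v$ and form $|\Omega|$ disjoint paths. Such a path has minimum cost $1$ if it leads from the constant $1$ to the constant $0$, and minimum cost $0$ otherwise. Hence $F(x,\overline x)=6n+e(x)$. If $a$ and $a'$ are all ones, each copy equals $\overline v$, and only the last step contributes, so $F=2$. If they are all zeros, each copy equals $u$, and again $F=2$. Finally, each $a_i$ or $a'_i$ occurs in copies of total weight $12$, so changing it changes $F$ by at most $12$.

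For $h=0,\dots,n$ define
\[
f_h(x)=\min_{a,a'}\Bigl[F(a,a')+24\sum_ia_i\bigl(2h+\tfrac12-2|x|-x_i\bigr)+24\sum_ia'_i\bigl(2h-\tfrac12-2|x|+x_i\bigr)\Bigr].
\]
All the new quadratic terms are negative, so $f_h$ has a submodular quadratization. For fixed $x$, the multipliers of $a_i$ and $a'_i$ have absolute value at least $12$. It is therefore optimal to set these variables to $1$ exactly when their multipliers are negative. This gives all zeros for $|x|<h$, the pair $(x,\overline x)$ for $|x|=h$, and all ones for $|x|>h$. Thus
\[
f_h(x)=\begin{cases}2&\text{if }|x|<h,\\ e(x)-6n&\text{if }|x|=h,\\ 2-96n(|x|-h)&\text{if }|x|>h.\end{cases}
\]
The sum $\sum_hf_h=e-4n-48n|x|(|x|+1)$ differs from $e+48n\Phi$ by an affine function. We use separate new variables for each $h$, so there are $O(n^2|\Omega|)$ in total.
\end{proof}

\begin{lemma}\label{l-hide}
Let $G:\BB^n\to\RR$ and the univariate polynomial $\psi$ have rational coefficients, and let $\psi$ be convex on $[0,n]$. Suppose that $|G(x)-\psi(\dist(x,z))|\le\tau$ for all $x$, where $z\in\BB^n$ and $\tau>0$ is rational. Then
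\[
f=-G+96n\tau\,\Phi
\]
satisfies $\pi(f)\le\lceil\log_2n\rceil$ and $|f+G|\le24n^3\tau$.
\end{lemma}

\begin{proof}
Put $\Psi(x)=\psi(\dist(x,z))$. On $\{0,\dots,n\}$ the function $-\psi$ is the minimum of the $n$ lines through its consecutive values. As $\dist(x,z)$ is affine in $x$, Lemma~\ref{l-select} applies to $-\Psi$. The function $e=(\Psi-G+\tau)/(2\tau)$ takes rational values in $[0,1]$, and
\[
f=-\Psi-\tau+2\tau(e+48n\Phi).
\]
The first claim follows from Lemma~\ref{l-absorb}, and the second from $0\le\Phi\le n^2/4$.
\end{proof}

\bigskip

A \emph{noisy $d$-XOR sample} for a secret $z\in\BB^n$ consists of a uniform $d$-element set $S\subseteq V$ and the label $\prod_{i\in S}(1-2z_i)$, whose sign is flipped with probability $\eta$. In a \emph{null sample} the label is a uniform sign independent of $S$.

\begin{hypothesis}
There are an even $d\ge18$, a rational $\eta\in(0,1/2)$ and $\delta>0$ with the following property. No randomized algorithm running in time $2^{n^\delta}$ distinguishes, with error probability $o(1)$, between $n^8$ independent noisy $d$-XOR samples for a uniform secret and $n^8$ independent null samples.
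\end{hypothesis}

This is a weak form of the subexponential hardness of learning sparse noisy parity equations \cite{Fei02,Ale03,ABW10}. The usual conjecture asserts hardness for every $d$ with up to $n^{d/2-\Omega(1)}$ samples; see \cite{BH26}. It is supported by sum-of-squares lower bounds \cite{KMOW17}. We need it for just one $d$, which may be as large as we like.

\begin{theorem}\label{t-xor}
Assume the Noisy XOR Hypothesis with parameters $d,\eta,\delta$, and fix $\eps<1$. No algorithm, even a randomized one, finds an $\eps$-minimizer of every $f$ with $\deg f\le d$ and $\pi(f)\le k$ in time
\[
n^{O(2^{\delta k/2})}
\]
times a polynomial in the input size. This holds even if the promised quadratization has at most $2^{n^{O(1)}}$ new variables.
\end{theorem}

\begin{proof}
Given samples $(S_j,c_j)$, $1\le j\le n^8$, put
\[
G(x)=n^{-8}\sum_jc_j\prod_{i\in S_j}(1-2x_i).
\]
Condition on the secret, if there is one. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ we have $|G(x)-\EE G(x)|\le2n^{-7/2}$ for all $x\in\BB^n$. Assume this. For null samples $\EE G=0$.

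For noisy samples, $\EE G(x)=(1-2\eta)e_d/\binom nd$. Here $e_r$ is the $r$th elementary symmetric polynomial of the signs $(1-2x_i)(1-2z_i)$. Put $u=(n-2\dist(x,z))/\sqrt n$ and $H_r=r!\,n^{-r/2}e_r$. The identity $e_1e_r=(r+1)e_{r+1}+(n-r+1)e_{r-1}$ gives
\[
H_0=1,\qquad H_1=u,\qquad H_{r+1}=uH_r-r\Bigl(1-\frac{r-1}n\Bigr)H_{r-1}.
\]
So $H_d$ is an even monic polynomial of degree $d$ in $u$, with coefficients bounded independently of $n$. Hence $H_d$ and $H_d''$ are bounded below on $\RR$, uniformly in $n$. Choose an integer constant $c$ such that $H_d+cu^2$ is convex.

We have $\EE G=\alpha H_d$ with a rational $\alpha>0$ of order $n^{-d/2}$. The function $\psi=\alpha(H_d+cu^2)$ is a convex polynomial in $\dist(x,z)$ with rational coefficients. As $u^2\le n$, it differs from $\EE G$ by $O(n^{1-d/2})$. Thus, for large $n$, Lemma~\ref{l-hide} applies with $\tau=1/\lfloor n^{7/2}/3\rfloor$. All denominators in its proof are polynomial in $n$, so the quadratization has $2^{n^{O(1)}}$ new variables.

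The function $f=-G+96n\tau\Phi$ is computed from the samples alone, and $f=-G+o(1)$ uniformly. For noisy samples it has $\pi(f)\le\lceil\log_2n\rceil$. Moreover $\EE G(z)=1-2\eta$ and $\EE G\ge-o(1)$ everywhere. Hence $\min f\le-(1-2\eta)+o(1)$ and $\max f\le o(1)$, and every $\eps$-minimizer $x$ satisfies
\[
G(x)\ge(1-\eps)(1-2\eta)-o(1).
\]
For null samples, $G(x)<1/n$ for all $x$.

Run the supposed algorithm on $f$ with $k=\lceil\log_2n\rceil$, stopping it at its time bound. Do this $n$ times, and answer ``noisy'' if some output has $G(x)\ge1/n$. This test errs with probability $o(1)$ and takes time $2^{O(n^{\delta/2}\log n)}$, contrary to the hypothesis.
\end{proof}

Adding $2^{n^{\delta/2}}$ dummy variables to these instances shows, under the same hypothesis, that polynomial time is impossible already for $k=O(\log\log N)$, where $N$ is the total number of variables. If the degree may grow slowly, a worst-case assumption suffices.

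\begin{theorem}\label{t-np}
There is a constant $c$ such that the following holds for every fixed $\eps<1$. Suppose that $\eps$-minimizers can be found in quasi-polynomial time for all $f$ with $\deg f\le(\log n)^c$ and $\pi(f)\le\lceil\log_2n\rceil$. Then every problem in NP has a randomized quasi-polynomial algorithm.
\end{theorem}

\begin{proof}
By the theorem of Valiant and Vazirani \cite{VV86}, it is enough to solve 3-CNF formulas that have exactly one satisfying assignment. Index the variables of such a formula by $\BB^m$. Put $M=3m+3$ and $D=M+3m$, and work over $\mathbb F_p$ for a prime $p$ between $D^3$ and $2D^3$. We assume that $m$ is large.

\emph{The hidden point.} Let $\chi(u,v,w,a_1,a_2,a_3)$ be the multilinear polynomial whose value on $\BB^M$ indicates the presence of the clause ``variable $u$ equals $a_1$, or $v$ equals $a_2$, or $w$ equals $a_3$''. A multilinear polynomial $A$ in $m$ variables encodes a satisfying assignment exactly when
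\[
A(u)^2-A(u)\qquad\text{and}\qquad\chi\cdot(A(u)-a_1)(A(v)-a_2)(A(w)-a_3)
\]
vanish on $\BB^M$. A polynomial in $t_1,\dots,t_M$ vanishes on $\BB^M$ exactly when it has the form $\sum_j(t_j^2-t_j)Q_j$ with $Q_j$ multilinear in $t_1,\dots,t_{j-1}$. Successive division shows this, and shows that the $Q_j$ are unique and have no larger degree.

Regard $A$ as a polynomial in $M$ variables. Consider the two resulting equations, together with the vanishing of the first and second differences that express the required independence and multilinearity. Exactly one tuple of $2M+1$ polynomials of degree at most $D$ satisfies these $m^{O(1)}$ identities. For any tuple of degree at most $D$, each identity has degree at most $4D$ and can be evaluated at a point from $m^{O(1)}$ values of the tuple. Let $z\in\BB^n$ consist of the value tables of the correct tuple, written in binary. Then $2^m\le n\le2^{O(m\log m)}$.

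\emph{Correction and testing.} Read any $x\in\BB^n$ as a tuple of tables modulo $p$, and let $\Delta(x)$ be the largest fraction of wrong entries in one table. Put $\Delta_1=1/(10(D+1))$. If a table is $\Delta_1$-close to a polynomial of degree at most $D$, interpolation from the points $t+h,\dots,t+(D+1)h$, with $h$ uniform, gives the value of this polynomial at $t$ with probability at least $0.9$. Repetition reduces the error. We call this \emph{correction}.

The test of Rubinfeld and Sudan \cite{RS96} checks that the $(D+1)$st difference of a table vanishes, at a uniform point and in a uniform direction. They prove that a table which fails with probability at most $\delta\le1/(2(D+2)^2)$ is $2\delta$-close to a polynomial of degree at most $D$. Take $\delta=1/(20(D+2)^2)$, and apply their test $m^{O(1)}$ times to each table. Then check each identity at a uniform point, using corrected values.

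If $\Delta(x)>\Delta_1$, then either some table fails the difference test with probability above $\delta$, or the tables are $\Delta_1$-close to a wrong tuple of polynomials. A wrong tuple violates some identity at all but a fraction $4D/p$ of the points. In both cases the combined test rejects with probability at least $2/3$. Each of its $m^{O(1)}$ queries is uniform in its table. So it accepts with probability at least $2/3$ when $\Delta(x)\le\Delta_0$, for a suitable $\Delta_0=m^{-O(1)}\le\Delta_1$. By majority vote we reduce both errors to $n^{-5}$.

\emph{The function.} Run this test. Then choose $r$ independent uniform bit positions, and compute the corresponding bits of $z$ by correction, with total error at most $n^{-5}$ when $\Delta(x)\le\Delta_1$. Accept if the test accepts and $x$ agrees with all the computed bits. Let $G(x)$ be the acceptance probability, and let $\psi(j)=(1-j/n)^r$.

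If $\Delta(x)>\Delta_0$, then $\dist(x,z)\ge n\,m^{-O(1)}$. We can therefore choose $r=m^{O(1)}$ so that $\psi(\dist(x,z))\le n^{-5}$ for all such $x$. For these $x$ we also have $G(x)\le2n^{-5}$, by correction if $\Delta(x)\le\Delta_1$ and by the test otherwise. If $\Delta(x)\le\Delta_0$, then $G(x)$ is within $2n^{-5}$ of $\psi(\dist(x,z))$. Hence Lemma~\ref{l-hide} applies with $\tau=n^{-4}$.

The procedure reads $m^{O(1)}$ bits and has $2^{m^{O(1)}}$ random outcomes. So $G$ and $f=-G+96n\tau\Phi$ have degree $(\log n)^{O(1)}$, and their coefficients can be listed in time $2^{m^{O(1)}}$. An $\eps$-minimizer $x$ of $f$ has $G(x)\ge1-\eps-o(1)$, and thus $\Delta(x)\le\Delta_0$. Correction now recovers $A$, and with it the satisfying assignment.
\end{proof}

\section{Conclusions}

In fixed degree, the number of positive terms has an algorithmic meaning that does not depend on the size of the quadratization. If some quadratization has a bounded number of them, the function can be minimized in polynomial time to within any fixed fraction of its range. The exponent of our algorithm is $2^{O(k)}$. Under the Noisy XOR Hypothesis it cannot be $2^{o(k)}$ in large fixed degrees. In particular, exponentially many new variables can bring a hard polynomial down to logarithmically many positive terms.

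Several questions remain. Can a function of fixed degree with $\pi(f)=1$ be minimized exactly in polynomial time? Theorem~\ref{t-alg} does not decide this, since its exponent grows with $1/\eps$. Is the second exponential needed for quadratic, cubic or quartic functions? Finally, we have not shown that the functions of Theorem~\ref{t-xor} need exponentially many new variables. Do they have quadratizations of polynomial size with $O(\log n)$ positive terms?

\end{document}
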